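\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Sharp Occupancy--Congestion Law for Periodic Curbside Parking Networks with Instantaneous, Drift-Free Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic due to drivers searching for parking can be estimated from occupancy by treating each block-face as an isolated Erlang queue. This predicts a search length of order $1/v$, where $v$ is the density of vacant spaces. We determine the high-occupancy law of the interacting network itself. We assume Poisson arrivals, exponential parking times, and an instantaneous Markovian search with no net drift on a large periodic street network. In the plane, a driver is rejected $(\kappa+o(1))v^{-1}\log(1/v)$ times on average as $v\to0$. The constant $\kappa$ is explicit and depends only on the diffusion matrix of the search. Along a corridor the order is $v^{-3}$. The planar law gives the asymptotically largest occupancy compatible with a large cap on congestion. With exponential parking and instantaneous search, we also show that the Erlang estimate is a lower bound on every finite network. On the uniform grid it is too small by an unbounded factor, and this remains so for general parking times and for travel times that are small relative to $v$.
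\end{abstract}

\section{INTRODUCTION}

A city can measure how full its curbs are much more easily than it can count the drivers who are looking for a space. Dowling, Fiez, Ratliff and Zhang~\cite{DFRZ} introduced a queueing network to infer the second quantity from the first. Each block-face is a queue without waiting room, and a driver who finds it full moves to a neighboring one. The rate of these rejections measures the traffic caused by parking.

Rejected traffic is not Poisson, and the stationary distribution of this network is not known. For that reason~\cite{DFRZ} adopts a \emph{single-node view}, in which each block-face is an Erlang queue whose arrival rate is fitted to its occupancy $u$. In that view rejections grow like $1/(1-u)$, and the street layout has no effect once $u$ is given. A similar reciprocal law is used in parking economics, where simulations have found it to be too low~\cite{AW}. We therefore ask: \emph{How much searching traffic does the interacting network actually produce at a given high occupancy?}

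Except where stated otherwise, we assume exponential parking times and neglect the duration of a search. Our contributions are:
\begin{enumerate}
\item \emph{Congestion law}: on every large periodic planar network with drift-free search, the mean number of rejections per driver is
\[
D=\frac{\log(1/v)+O(\log\log(1/v))}{\pi\sqrt{\det\Gamma}\;\,v}\qquad(v\to0).
\]
Here $v$ is the mean number of vacant spaces per period cell and $\Gamma$ is the diffusion matrix of the search. One-way streets, turn restrictions, and unequal capacities, demands and parking rates are allowed. Along a corridor, $D$ has order $v^{-3}$ (Theorem~\ref{thm:main}).
\item \emph{Accuracy of the single-node view}: it never overestimates rejections, at any block-face of any finite network (Theorem~\ref{thm:erlang}). On the uniform grid it underestimates them by an unbounded factor. This failure persists for general parking times and short positive travel times (Theorem~\ref{thm:robust}).
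\item \emph{Control}: on the planar networks above, we find the asymptotics of the largest occupancy permitted by a large congestion cap. Its leading term does not depend on how demand is divided within a cell (Corollary~\ref{cor:opt}).
\end{enumerate}

Section~\ref{sec:mot} explains the mechanism and reviews earlier work. Section~\ref{sec:model} defines the model and Section~\ref{sec:net} states the theorems. Sections~\ref{sec:opt} and~\ref{sec:app} apply them to congestion caps and turning rules, and Section~\ref{sec:conc} lists what remains open. The main proofs are in the appendix.

\section{Motivation}\label{sec:mot}

\subsection{Why Block-Faces Cannot Be Decoupled}

The following heuristic guides the proof. A neighborhood of $b$ cells has $vb$ vacant spaces on average, while its own demand for spaces fluctuates by about $\sqrt b$. If $b\ll v^{-2}$, it cannot absorb these fluctuations and must exchange drivers with its surroundings. Drivers move by random walk, so the cost of the exchange is governed by the electrical resistance across a region of $v^{-2}$ cells. This resistance has order $\log(1/v)$ in the plane and $v^{-2}$ on a line. These are the factors by which the reciprocal law fails.

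Drivers also revisit full block-faces, but this alone suggests the wrong constant. Simple random walk on $\Z^2$ sees about $\pi t/\log t$ sites in $t$ steps~\cite{DE}, which for independently placed vacancies suggests $D\approx\pi^{-1}v^{-1}\log(1/v)$. We prove that the true value is twice as large.

\subsection{Related Work}

The network comes from~\cite{DFRZ}. The companion paper~\cite{DFRZ2} includes a fixed travel time and tests the decoupling by simulation. Arnott and Williams~\cite{AW} simulate cruising on a circle and find that the reciprocal law deteriorates as occupancy rises. Dutta, Charlottin and Nicolas~\cite{DCN} treat realistic street graphs in a mean-field approximation.

In teletraffic theory, the burstiness of overflow traffic goes back at least to Wilkinson~\cite{Wil}, and Theorem~\ref{thm:erlang} is a network form of that principle. Erlang fixed points are typically justified by large capacities or by mean-field limits; see~\cite{Kelly}, and~\cite{CJPB} for recent work with retrials. In our setting both the capacities and the range of a move stay bounded.

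The closest rigorous results we know concern the parking process \emph{without departures}~\cite{DGJLS}. Following Johnson, Junge, Lyu and Sivakoff~\cite{JJLS}, Bou-Rabee and Panagiotis~\cite{BP} determined the order of the mean number of visits to a site when spaces exceed cars by a density $\delta$. It is $\delta^{-3}$ on $\Z$ and $\delta^{-1}$ on $\Z^2$. Our stationary model has the same exponent on a line and an additional logarithm in the plane. A single one-way street corresponds to linear probing, for which Braverman and Kuszmaul~\cite{BK} obtained the amortized cost $\Theta(v^{-1}\log^{3/2}(1/v))$ under deletions and periodic rebuilds. That search has drift and is outside our scope. In physics, steady reactions $A+B\to0$ with random sources are known to segregate in low dimensions~\cite{WKL}, a related effect.

We use several known techniques: Harris's correlation inequality~\cite{Harris}, the stationary drift of a quadratic function~\cite{BPT,ES}, correctors from periodic homogenization~\cite{BLP}, and perturbed logarithms as test functions in the manner of Lamperti~\cite{Lam}. Bounding a covariance by a derivative and then integrating is familiar from percolation~\cite{AB} and is used for static parking in~\cite[Lemma 9.2]{BP}.

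\section{Queueing Model}\label{sec:model}

\subsection{Model Setup}

There are finitely many block-faces. Block-face $x$ has $k_x\ge1$ spaces, and each car parked there leaves at rate $\mu_x>0$. Drivers enter at $x$ in independent Poisson streams of rates $\lambda_x\ge0$, not all zero. Write $N_x$ for the number of parked cars and $V_x=k_x-N_x$ for the number of vacant spaces, with totals $|N|$ and $|V|$.

A driver follows a Markov chain with irreducible transition matrix $P$ and parks at the first block-face with a vacancy. Each visit to a full block-face is a \emph{rejection}. The search takes no time. A driver who has been rejected by every block-face leaves, which happens only when the whole network is full. Thus $N$ is a finite irreducible Markov chain. Expectations refer to its stationary distribution.

\subsection{Parking and Rejection Rates}

Let $A_x=A_x(N)$ and $J_x=J_x(N)$ be the mean rates of parking and of rejection at $x$ in state $N$. Counting visits to $x$ gives
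\begin{equation}\label{eq:flow}
V_xJ_x=0,\qquad\text{and}\qquad A_x+J_x=\lambda_x+\sum_yJ_yP(y,x)\quad\text{if }|V|>0 .
\end{equation}
We use the notation
\[
v_x=\E V_x,\qquad u_x=1-\frac{v_x}{k_x},\qquad a_x=\E A_x=\mu_x\E N_x,\qquad r_x=\E J_x,\qquad D=\frac{\sum_x r_x}{\sum_x\lambda_x}.
\]
So $u_x$ is the occupancy, $r_x$ is the searching traffic generated at $x$, and $D$ is the mean number of rejections per driver.

\subsection{The Single-Node Estimate}

Consider an isolated $M/M/k_x/k_x$ queue with service rate $\mu_x$. Its occupancy increases strictly from $0$ to $1$ with its arrival rate. Choose the arrival rate that gives occupancy $u_x$, and let $\hat r_x$ be the resulting rejection rate. This is the estimate of~\cite{DFRZ}. The number of busy servers in the isolated queue has variance $k_xu_x-k_x(1-u_x)\hat r_x/\mu_x$, so
\begin{equation}\label{eq:single}
\hat r_x\le\frac{\mu_xu_x}{1-u_x}.
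\end{equation}

\section{Network of Queues}\label{sec:net}

\subsection{Arbitrary Networks}

A function of $N$ is called increasing if it is nondecreasing in each coordinate. Let $\E_t$ denote stationary expectation when every $\lambda_x$ is multiplied by $t$.

\begin{lemma}\label{lem:mono}
The stationary distribution is associated: any two increasing functions have nonnegative covariance. The functions $J_x$ and $A_x+J_x$ are increasing. For every increasing $F$,
\begin{equation}\label{eq:response}
0\le\Cov(|N|,F)\le2\,\frac{d}{dt}\E_tF\Big|_{t=1}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:erlang}
In every network of Section~\ref{sec:model}, $r_x\ge\hat r_x$ at every block-face $x$.
\end{theorem}

The size of the gap is obtained from an exact identity. Define
\[
S(x,y)=\Cov(V_x,V_y),\qquad W(x,y)=\E[J_xV_y],
\]
and for a kernel $K$ let $\cL K(x,y)=\sum_zP(x,z)K(z,y)-K(x,y)$.

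\begin{lemma}\label{lem:id}
For every symmetric kernel $K$,
\begin{equation}\label{eq:id}
\sum_{x,y}W\,\cL K=\sum_xa_xK(x,x)-\sum_{x,y}\mu_x\,S\,K+\sum_{x,y}(a_x-\lambda_x)v_y\,K,
\end{equation}
where the kernels in the double sums are evaluated at $(x,y)$.
\end{lemma}

These three statements are proved in Appendices~\ref{app:mono}--\ref{app:id}.

\subsection{Uniform Network}

Place identical block-faces on a large square torus, and let a rejected driver choose one of the four neighbors uniformly. Theorem~\ref{thm:main} below gives
\begin{equation}\label{eq:uniform}
r_x=\Big(\frac2\pi+o(1)\Big)\frac{\mu}{1-u}\log\frac1{1-u}\qquad(u\to1).
\end{equation}
By~\eqref{eq:single}, the ratio $r_x/\hat r_x$ tends to infinity.

To see the plan of the proof, take $K(x,y)$ close to $\log_+(R/(1+|x-y|))$ in~\eqref{eq:id}. Then $\cL K$ is concentrated near the diagonal and at distance $R$. The diagonal contributes little, because few drivers are rejected next to a vacancy. The identity therefore says that $W$ at distance $R$ is about $(2/\pi)\lambda\log R$, minus a term involving $S$. We show that this term is bounded for $R\le1/v$, and that $W(x,y)$ is on average close to $r_xv_y$ once $R$ slightly exceeds $1/v$. These two scales have the same logarithm to first order, which identifies the constant.

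\subsection{Non-uniform Periodic Network}\label{sec:periodic}

Let $d\in\{1,2\}$ and let $I$ be a finite set of types. Block-faces are pairs $(z,i)\in\Z^d\times I$, and those with the same $z$ form a \emph{cell}. We assume:
\begin{enumerate}
\item[(H1)] The parameters $k,\mu,\lambda$ depend only on the type. The matrix $P$ is invariant under translations by $\Z^d$, has finitely many nonzero entries in each row, and is irreducible on $\Z^d\times I$.
\item[(H2)] The search has no drift: its displacement $Z_t\in\Z^d$ after $t$ steps satisfies $\E Z_t/t\to0$.
\end{enumerate}
Reversibility is not assumed. Let $\nu$ be the stationary distribution of the type under $P$, and let $\Gamma=\lim_{t}\E[Z_tZ_t^{\top}]/t$. This matrix is positive definite (Appendix~\ref{app:prelim}).

We wrap the network on a torus with $n=L^d$ cells. The demand, spare capacity and mean vacancy per cell are
\[
\Lambda=\sum_{i\in I}\lambda_i,\qquad \eps=\sum_{i\in I}k_i\mu_i-\Lambda,\qquad v=\sum_{i\in I}v_i .
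\]
The overall occupancy is $u=1-v/\sum_ik_i$.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model} under (H1) and (H2), and fix $\gamma>2$. There are positive constants $\eps_0,c,C$, depending only on $P,k,\mu,\gamma$, such that the following holds whenever $0<\eps\le\eps_0$ and $n\ge\eps^{-\gamma}$. We have $c\eps\le v\le C\eps$, and:
\begin{enumerate}
\item[(i)] If $d=2$ and $\kappa=1/(\pi\sqrt{\det\Gamma})$, then
\[
\kappa\log\frac1v-C\;\le\;vD\;\le\;\kappa\log\frac1v+\frac\kappa2\log\log\frac1v+C .
\]
\item[(ii)] If $d=1$, then $cv^{-3}\le D\le Cv^{-3}$.
\item[(iii)] In both cases $|r_i-\nu_i\Lambda D|\le C$ for each type $i$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:prelim}--\ref{app:main}. The bounds are uniform as $n\to\infty$, and uniform over the \emph{demand profile} $(\lambda_i/\Lambda)_{i\in I}$. The condition on $n$ says that the network is somewhat larger than the neighborhood of $v^{-2}$ cells described in Section~\ref{sec:mot}.

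\subsection{Travel Times and General Parking Times}

The failure of the reciprocal law does not depend on our two simplifications. Suppose now that each move takes a fixed time $\theta\ge0$, as in~\cite{DFRZ2}, and that parking times at type $i$ are independent with an arbitrary distribution of mean $1/\mu_i$. A driver still leaves after being rejected by every block-face. As before, $v$ and $D$ denote the stationary vacancy per cell and rejections per driver.

\begin{theorem}\label{thm:robust}
Assume (H1) and (H2) with $d=2$, and put $T=\lfloor\min\{1/v,\,v/\theta\}\rfloor$, where $v/0=\infty$. There are $c,T_0>0$, depending only on $P,k,\mu$, such that
\[
D\ge c\,\frac{\log T}{v}\qquad\text{whenever }T\ge T_0\text{ and }n\ge v^{-2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}. A space stays vacant for a mean time of order $v$. So $vD\to\infty$ whenever $v\to0$ and the time to drive one block is negligible compared with the lifetime of a vacancy.

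\section{Optimizing occupancy under congestion caps}\label{sec:opt}

The planning question of~\cite{DFRZ} is how high occupancy can be when rejections are capped. Prices act through the demands, so we allow the planner to choose these directly:
\begin{equation}\tag{P}\label{eq:P}
\underset{(\lambda_i)_{i\in I}}{\text{maximize}}\quad u\qquad\text{subject to}\quad r_i\le\bar x_i,\quad i\in I .
\end{equation}
Put $\bar r=\min_i\bar x_i/\nu_i$ and $\bar\mu=\sum_ik_i\mu_i/\sum_ik_i$.

\begin{corollary}\label{cor:opt}
Consider the model of Section~\ref{sec:model} under (H1) and (H2) with $d=2$. As $\bar r\to\infty$ with $n\ge\bar r^{\,3}$, the value $u^*$ of~\eqref{eq:P} satisfies
\[
1-u^*=(1+o(1))\,\kappa\bar\mu\,\frac{\log\bar r}{\bar r}.
\]
The same formula holds if the demand profile is prescribed and only $\Lambda$ is chosen, uniformly over profiles.
\end{corollary}

\begin{proof}
Fix a profile and $\delta\in(0,1)$. By Lemma~\ref{lem:mono}, $u$ and each $r_i$ are nondecreasing in $\Lambda$. Theorem~\ref{thm:main} with $\gamma=3$ applies for $1/\bar r\le\eps\le\eps_0$. By continuity, this range contains values of $\eps$ at which
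\[
v=(1\pm\delta)\,\kappa\Big(\sum_ik_i\mu_i\Big)\frac{\log\bar r}{\bar r}.
\]
At these values $r_i=(1+o(1))\nu_i\bar r/(1\pm\delta)$, uniformly in the profile. For large $\bar r$, the plus sign is feasible and the minus sign is not. Now let $\delta\to0$.
\end{proof}

The case study in~\cite{DFRZ} found substantial gains from redistributing demand in a district that was about $78\%$ occupied. Corollary~\ref{cor:opt} shows that, for a fixed periodic network, such gains become of lower order near saturation.

\section{APPLICATION}\label{sec:app}

Turning rules do change the leading term. Consider a square grid of two-way streets with identical block-faces. A cell consists of the four block-faces leaving an intersection. Drivers go straight, left, right or back with probabilities $p_s,p_l,p_r,p_b$, chosen so that (H1) holds. Rotational symmetry gives (H2) and makes $\Gamma$ a multiple of the identity.

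Write the successive headings as complex numbers $\xi_t$ of modulus one. Then $\E[\xi_t\bar\xi_0]=\zeta^t$, where $\zeta=p_s-p_b+\sqrt{-1}\,(p_l-p_r)$. Hence
\[
\operatorname{tr}\Gamma=1+2\operatorname{Re}\sum_{t\ge1}\zeta^t=\frac{1-|\zeta|^2}{|1-\zeta|^2},
\qquad
\kappa=\frac2\pi\,\frac{|1-\zeta|^2}{1-|\zeta|^2}.
\]

\begin{center}
\begin{tabular}{lcc}
\toprule
Search rule & $(p_s,p_l,p_r,p_b)$ & $\kappa$\\
\midrule
Any direction & $(1/4,1/4,1/4,1/4)$ & $2/\pi$\\
Straight or right only & $(1/2,0,1/2,0)$ & $2/\pi$\\
No U-turns & $(1/3,1/3,1/3,0)$ & $1/\pi$\\
No U-turns, straight preferred & $(1/2,1/4,1/4,0)$ & $2/(3\pi)$\\
\bottomrule
\end{tabular}
\end{center}

Compare the second and third rows. If drivers choose uniformly among legal moves, banning left turns asymptotically doubles the searching traffic at equal occupancy. The single-node estimate is the same in all four rows. These are statements about the limit $u\to1$. We have not computed the constant $C$ in Theorem~\ref{thm:main}, and it may matter at occupancies seen in practice.

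\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conc}

\subsection{Conclusions}

For exponential parking and instantaneous drift-free search on large periodic networks, the relation between high occupancy and congestion can be found without knowing the stationary distribution. The dimension of the network fixes its order. In the plane, the diffusion matrix of the search also fixes its leading constant. The single-node estimate is a valid lower bound, but meeting a congestion cap under that estimate does not guarantee meeting it in the network.

\subsection{Future Works}

Our planar bounds differ by a term of order $\log\log(1/v)$, and we have not identified a constant for corridors. Search with drift is not covered. With travel times or general parking times we have proved only a lower bound. In particular, we prove no logarithmic correction when $\theta>0$ is fixed and $u\to1$, and we expect the logarithm to be cut off in that limit.

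\appendix
\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

\begin{proof}
Couple two copies $N\le\tilde N$ by giving them the same arrivals with the same routes. For departures, use a clock of rate $\mu_x$ for each pair $(x,j)$ with $1\le j\le k_x$. When it rings, remove a car from $x$ in each copy having at least $j$ cars there. Departures preserve the order. If an arrival parks at $x$ in $N$, then all earlier block-faces on its route are full in both copies. So either it also parks at $x$ in $\tilde N$, or $\tilde N_x=k_x$ already. Hence the chain is monotone.

Harris's theorem~\cite{Harris} states that a monotone continuous-time chain on a finite partially ordered set preserves association if every jump is between comparable states. Our jumps add or remove one car. Starting from a point mass and letting time tend to infinity shows that the stationary distribution is associated.

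A fixed route is followed until it meets a vacancy or has covered the network. This stopping time is increasing in $N$, so the rate $A_x+J_x$ of visits to $x$ is increasing. So is $J_x=(A_x+J_x)\ind\{N_x=k_x\}$.

The first inequality in~\eqref{eq:response} is association. For the second, split the generator into arrivals and departures as $\mathcal G=\mathcal A+\mathcal D$, and set
\[
f(N)=\int_0^\infty\big(\E[F(N(\tau))\mid N(0)=N]-\E F\big)\,d\tau .
\]
Then $f$ is increasing and $\mathcal Gf=\E F-F$. From $\E_t[(t\mathcal A+\mathcal D)f]=0$ we get $\E_tF-\E F=(t-1)\E_t\mathcal Af$. The derivative in~\eqref{eq:response} is therefore $\E\mathcal Af$. Next,
\[
\mathcal G(|N|f)=|N|\,\mathcal Gf+f\,\mathcal G|N|+\mathcal Af-\mathcal Df .
\]
Take expectations and use $\E\mathcal Df=-\E\mathcal Af$ and $\E\mathcal G|N|=0$. This gives
\[
\Cov(|N|,F)=2\E\mathcal Af+\Cov(f,\mathcal G|N|).
\]
The function $\mathcal G|N|=\ind\{|V|>0\}\sum_x\lambda_x-\sum_x\mu_xN_x$ is decreasing, so the last covariance is at most zero.
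\end{proof}

\subsection{Proof of Theorem~\ref{thm:erlang}}

\begin{proof}
Put $Y=(A_x+J_x)/\mu_x$ and $\rho=\E Y$. Balancing the crossings of each level gives $\E[Y;N_x=j-1]=j\,\PP(N_x=j)$ for $1\le j\le k_x$. Summing and using association,
\begin{equation}\label{eq:level}
\E[N_x;N_x\le j]=\E[Y;N_x\le j-1]\le\rho\,\PP(N_x\le j-1).
\end{equation}
Let $e_j=\E[j-N_x\mid N_x\le j]$. Then $e_0=0$ and $\PP(N_x\le j-1\mid N_x\le j)=e_j/(1+e_{j-1})$. So~\eqref{eq:level} reads $j-e_j\le\rho e_j/(1+e_{j-1})$, that is,
\[
e_j\ge\frac{j}{1+\rho/(1+e_{j-1})}.
\]
The right side increases with $e_{j-1}$, and the isolated queue with load $\rho$ satisfies the same recursion with equality. By induction, $v_x=e_{k_x}$ is at least the mean vacancy of that queue. Hence the arrival rate $a_x+\hat r_x$ fitted to occupancy $u_x$ is at most $\mu_x\rho=a_x+r_x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

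\begin{proof}
The variable $V_x$ rises by one at rate $\mu_xN_x$ and falls by one at rate $A_x$. Both rates have mean $a_x$, and no two coordinates jump together. The function $\sum_{x,y}K(x,y)(V_x-v_x)(V_y-v_y)$ has zero mean drift. Since $K$ is symmetric, this says
\[
0=2\sum_{x,y}K(x,y)\Cov(\mu_xN_x-A_x,V_y)+2\sum_xa_xK(x,x).
\]
Here $\Cov(\mu_xN_x,V_y)=-\mu_xS(x,y)$. After multiplication by $V_y$, the flow equation~\eqref{eq:flow} holds in every state, including the full one. Therefore
\[
\Cov(A_x,V_y)=(\lambda_x-a_x)v_y+\sum_zW(z,y)P(z,x)-W(x,y).
\]
Substitution gives~\eqref{eq:id}.
\end{proof}

\subsection{Vacancy Estimates for Periodic Networks}\label{app:prelim}

We first choose coordinates. By (H2), the mean one-step displacement, as a function of the type, has $\nu$-average zero. Solving the Poisson equation for the type chain gives $\chi:I\to\R^d$ such that $z+\chi(i)$ is a martingale along the search. The $\nu$-average of its one-step covariance is $\Gamma$. If $e^\top\Gamma e=0$, then $e\cdot(z+\chi(i))$ is unchanged by every possible move. By irreducibility it is constant, which forces $e=0$. Thus $\Gamma$ is positive definite, and we may set
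\[
\psi(z,i)=\Gamma^{-1/2}(z+\chi(i)),\qquad w=w(x,y)=\psi(x)-\psi(y).
\]
On the torus we use lifts of $x,y$ that minimize $|w|$. The stationary distribution is translation invariant, and we write
\[
\av{G}=\frac1n\sum_{x,y}G(x,y).
\]

In this subsection $0<\eps\le\eps_0$ and $n\ge\eps^{-\gamma}$, with $\eps_0$ small. In particular $\Lambda$ is bounded above and away from zero. Constants $c,C$ may change from line to line and depend only on $P,k,\mu,\gamma$. We write $v'$ and $D'$ for derivatives in $\eps$ with $n$ and the demand profile fixed. Let $\beta=\PP(|V|=0)$.

\begin{lemma}\label{lem:basic}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\beta\le e^{-cn\eps^2}\le\eps^6$, and $\log\E e^{s|V|}\le Cn(\eps s+s^2)$ for $s\ge0$.
\item[(b)] $c\eps\le v\le C\eps$ and $0\le v'\le C$.
\item[(c)] $S\ge0$ and $\av S\le C$.
\item[(d)] $0\le W(x,y)\le r_xv_y$ and $\av{r_xv_y-W}\le-CD'$.
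\item[(e)] For each fixed $\rho$, $W(x,y)\le C_\rho$ whenever $|w|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p_j=\PP(|V|=j)$, and let $\mu_-$ and $\mu_+$ be the smallest and largest of the $\mu_i$. When positive, $|V|$ falls at rate $n\Lambda$. It rises at rate $n(\Lambda+\eps)-\sum_x\mu_xV_x$. Balancing level crossings gives
\[
\big(n(\Lambda+\eps)-\mu_+j\big)p_j\le n\Lambda p_{j+1}\le\big(n(\Lambda+\eps)-\mu_-j\big)p_j .
\]
The left inequality yields $p_{j+1}\ge(1+\eps/(2\Lambda))p_j$ for $j\le n\eps/(2\mu_+)$. Hence $\beta\le e^{-cn\eps^2}$, which is at most $\eps^6$ because $n\eps^2\ge\eps^{2-\gamma}$.

Put $\varphi(s)=\E e^{s|V|}\ge1$. Multiplying the right inequality by $e^{sj}$ and summing gives
\[
\mu_-\frac{d\varphi}{ds}\le n(\Lambda+\eps)\varphi-n\Lambda e^{-s}(\varphi-\beta)\le n(\eps+\Lambda s+\Lambda\beta)\varphi .
\]
Integration proves the second claim.

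(b) Since $\sum_ia_i=\Lambda(1-\beta)$, we have $\sum_i\mu_iv_i=\eps+\Lambda\beta$. This gives the bounds on $v$. By~\eqref{eq:response}, each $v_i$ is nondecreasing in $\eps$ and $\Lambda\beta$ is nonincreasing. Hence $0\le\mu_-v'\le1$.

(c) Association gives $S\ge0$. Taking $K\equiv1$ in~\eqref{eq:id} and using $\sum_xa_x\le\sum_x\lambda_x$ gives $\av{\mu_xS}\le\Lambda$.

(d) The bound $W\le r_xv_y$ is association. The function $F=\sum_xJ_x/(n\Lambda)$ is increasing, has mean $D$, and is unchanged when all demands are scaled. By~\eqref{eq:response},
\[
\av{r_xv_y-W}=\Lambda\Cov(F,|N|)\le-2\Lambda^2D' .
\]

(e) Up to translation there are finitely many such pairs. So there is a path $x=x_0,\dots,x_m=y$ of bounded length whose transition probabilities are bounded below. On the event $V_y>0$, equation~\eqref{eq:flow} gives $J_y=0$ and
\[
P(x_{j-1},x_j)J_{x_{j-1}}\le A_{x_j}+J_{x_j}.
\]
Iterating, $J_x\le C_\rho\sum_jA_{x_j}$ on this event. Multiply by $V_y\le k_y$, take expectations, and use $a_z\le k_z\mu_z$.
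\end{proof}

The next lemma shows that distances much smaller than $\eps^{-2/d}$ contribute little to $\av S$.

\begin{lemma}\label{lem:small}
Let $m(t)=\av{S\,\ind\{|w|\le t\}}$. For $1\le t\le2\eps^{-2/d}$,
\[
m(t)\le C(\eps^2t^d)^{1/4}.
\]
\end{lemma}

\begin{proof}
Take a box of side $\ell=\lceil Ct\rceil$, containing $b=\ell^d$ cells, and let $X$ be its number of vacant spaces. Choose $C$ so that, for at least half of these cells, all block-faces within distance $t$ lie in the box. Since $S\ge0$, we have $\Var X\ge b\,m(t)/2$. Also $b\le C\eps^{-2}\le n$.

The torus contains $p\ge n/(2^db)$ disjoint translates of the box. By association and translation invariance,
\[
\big(\E e^{sX}\big)^p\le\E e^{s|V|}\qquad(s\ge0).
\]
Lemma~\ref{lem:basic}(a) with $s=b^{-1/2}$ now gives $\log\E e^{X/\sqrt b}\le C(\eps\sqrt b+1)\le C$. Hence $\E X^3\le Cb^{3/2}$. Since $X\ge0$ and $\E X=bv\le Cb\eps$, the Cauchy--Schwarz inequality yields
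\[
\Var X\le\E X^2\le(\E X)^{1/2}(\E X^3)^{1/2}\le Cb\,(\eps^2b)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Test Kernels}\label{app:kernels}

Fix a smooth nonincreasing function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For large $R$ and $w\in\R^d$ define
\[
q^\pm(t)=(1-\eta(t))\,\eta(t/R)\,(1\pm t^{-1/2}),\qquad
\Phi^\pm(w)=\int_{|w|}^\infty q^\pm(t)\,t^{1-d}\,dt,
\]
\[
h(w)=-\frac{\eta'(|w|/R)}{2R\,|w|^{d-1}} .
\]
The functions $\Phi^\pm$ are smooth, nonnegative, constant on the unit ball and zero for $|w|\ge2R$. Uniformly in $R$,
\begin{equation}\label{eq:deriv}
|\nabla^j\Phi^\pm(w)|\le C(1+|w|)^{2-d-j}\quad(j=1,2,3),\qquad \int\Phi^\pm\le CR^2,
\end{equation}
\begin{equation}\label{eq:height}
\Phi^\pm(0)=\log R+O(1)\quad(d=2),\qquad R/2\le\Phi^\pm(0)\le4R\quad(d=1).
\end{equation}
The function $h$ is supported on $R\le|w|\le2R$ and satisfies $0\le h\le CR^{-d}$. Its integral is $1$ for $d=1$ and $\pi$ for $d=2$. Put $\sigma=\sqrt{\det\Gamma}$ and $\alpha=\sigma\int h$, so that $\alpha=1/\kappa$ when $d=2$.

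Let $Q_i$ be the covariance of one step of $\psi$ from type $i$. Then $\sum_i\nu_iQ_i=\mathrm{Id}$. So there are symmetric matrices $\Theta(x)$, depending only on the type of $x$, with $P\Theta-\Theta=(\mathrm{Id}-Q)/2$. Writing a colon for the trace inner product, define
\[
K^\pm(x,y)=\Phi^\pm(w)+\big(\Theta(x)+\Theta(y)\big):\nabla^2\Phi^\pm(w).
\]
These kernels are symmetric because $\Phi^\pm$ is even. Also $K^\pm(x,x)=\Phi^\pm(0)$ and $|K^\pm-\Phi^\pm|\le C$.

\begin{lemma}\label{lem:kernel}
There are constants $R_0,C_0$ such that the following holds for $R\ge R_0$, both on the infinite network and on any torus with $L\ge C_0R$. For all $x,y$,
\begin{equation}\label{eq:sign}
\pm\big(\cL K^\pm-h\big)\ge-C\,\ind\{|w|\le R_0\}-CR^{-d-1/2}\,\ind\{|w|\le3R\}.
\end{equation}
For each block-face $y$ and type $i$,
\begin{equation}\label{eq:sums}
\sum_{x\text{ of type }i}h(w)=\alpha+O(1/R),\qquad
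\sum_{x\text{ of type }i}K^\pm(x,y)=\sigma\!\int\Phi^\pm+O(\log R).
\end{equation}
\end{lemma}

\begin{proof}
For large $C_0$ the supports do not wrap around the torus, so it suffices to treat the infinite network. Expand $\cL K^\pm$ by Taylor's formula, noting that steps are bounded. The first-order term of $\Phi^\pm$ vanishes because $\psi$ is a martingale. The terms with second derivatives add up to $(Q/2+P\Theta-\Theta)(x):\nabla^2\Phi^\pm=\Delta\Phi^\pm/2$. All remaining terms are bounded by third derivatives. Thus
\[
\cL K^\pm=\tfrac12\Delta\Phi^\pm(w)+O\big((1+|w|)^{-d-1}\big),
\]
and $\cL K^\pm=0$ for $|w|>3R$. Now $\Delta\Phi^\pm(w)=-|w|^{1-d}(q^\pm)'(|w|)$, so
\[
\tfrac12\Delta\Phi^\pm(w)=
\begin{cases}
\pm\frac14|w|^{-d-1/2},&2\le|w|\le R,\\[2pt]
h(w)+O(R^{-d-1/2}),&|w|\ge R.
\end{cases}
\]
For a sufficiently large $R_0$, independent of $R$, the first expression dominates the Taylor error on $R_0\le|w|\le R$. This proves~\eqref{eq:sign}.

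As $x$ ranges over one type, $w$ ranges over a translate of the lattice $\Gamma^{-1/2}\Z^d$, which has density $\sigma$. Compare each summand with its average over a fundamental parallelepiped centered at $w$. For $h$, the bound $|\nabla h|\le CR^{-d-1}$ gives a total error $O(1/R)$. For $\Phi^\pm$ the linear term averages to zero, so by~\eqref{eq:deriv} the total error is at most
\[
C\sum_{|w|\le3R}(1+|w|)^{-d}=O(\log R).
\]
The same bound covers the terms containing $\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The bounds on $v$ are Lemma~\ref{lem:basic}(b).

\medskip\noindent\emph{Step 1: two inequalities.}
Let $R_0\le R\le\min\{\eps^{-3},L/C_0\}$. Apply~\eqref{eq:id} to $K^\pm$ and divide by $n$. The first term on the right is $\Lambda(1-\beta)\Phi^\pm(0)=\Lambda\Phi^\pm(0)+O(1)$. The second is $-\av{\mu_xS\Phi^\pm}+O(1)$, by Lemma~\ref{lem:basic}(c). For the third, use~\eqref{eq:sums} and $\sum_i(a_i-\lambda_i)=-\Lambda\beta$. It is $O(v(\beta R^2+\log R))=O(1)$. Hence
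\begin{equation}\label{eq:mainid}
\av{W\cL K^\pm}=\Lambda\Phi^\pm(0)-\av{\mu_xS\Phi^\pm}+O(1).
\end{equation}

Next multiply~\eqref{eq:sign} by $W\ge0$ and sum. Bound the first error term by Lemma~\ref{lem:basic}(e), and the second by $W\le r_xv_y$ and $\sum_ir_i=\Lambda D$. This gives
\[
\pm\big(\av{W\cL K^\pm}-\av{Wh}\big)\ge-C-CR^{-1/2}vD .
\]
Finally, \eqref{eq:sums} and Lemma~\ref{lem:basic}(d) give
\[
\av{r_xv_yh}=(\alpha+O(1/R))\Lambda vD,\qquad
0\le\av{r_xv_yh}-\av{Wh}\le-CR^{-d}D' .
\]
Combine these with~\eqref{eq:mainid}, use $S\Phi^+\ge0$, and divide by $\Lambda$. We obtain
\begin{align}
(\alpha+CR^{-1/2})\,vD&\ge\Phi^-(0)-C-C\av{S\Phi^-},\label{eq:L}\\
(\alpha-CR^{-1/2})\,vD&\le\Phi^+(0)+C-CR^{-d}D' .\label{eq:U}
\end{align}
Since $\gamma>2$, every choice of $R$ made below is admissible once $\eps_0$ is small enough.

\medskip\noindent\emph{Step 2: lower bounds.}
Take $R^d=\delta\eps^{-2}$ with a constant $\delta\in(0,1]$. By the definition of $\Phi^-$ and Lemma~\ref{lem:small},
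\[
\av{S\Phi^-}=\int_1^{2R}q^-(t)\,t^{1-d}\,m(t)\,dt\le C\delta^{1/4}R^{2-d}.
\]
For $d=2$ take $\delta=1$. Then~\eqref{eq:L} and~\eqref{eq:height} give $vD\ge\kappa\log(1/\eps)-C$. For $d=1$ take $\delta$ so small that the last term of~\eqref{eq:L} has size at most $R/4$. Then $vD\ge c\eps^{-2}$. Since $v$ is comparable to $\eps$, these are the lower bounds in (i) and (ii).

\medskip\noindent\emph{Step 3: a crude bound.}
On the torus, the search chain gives stationary mass $\nu_i/n$ to a block-face of type $i$. Its mean return times are therefore at most $Cn$. If $P(x,y)>0$, each excursion from $x$ hits $y$ with probability at least $c$, so the mean time to reach $y$ from $x$ is at most $Cn$. Adding along paths bounds all mean hitting times by $Cn^2$ and the mean cover time by $Cn^3$. Consequently
\begin{equation}\label{eq:crude}
D\le Cn^3\qquad\text{for all demands.}
\end{equation}

\medskip\noindent\emph{Step 4: upper bounds.}
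We show that a value of $D$ above the claimed bound would, by~\eqref{eq:U}, grow too quickly as demand increases. Keep $n$ and the demand profile fixed. Put $\gamma_1=(2+\gamma)/2$ and $\eps_1=n^{-1/\gamma_1}<\eps$. Regard $v$ and $D$ as functions of the spare capacity $s\in[\eps_1,\eps]$. They are smooth because the chain is finite and irreducible. On this interval $n\ge s^{-\gamma_1}$, so all preceding estimates apply with $\gamma_1$ in place of $\gamma$.

Choose $R=R(s)$ by $R^d=M/s^2$. Here $M=\log(1/s)$ if $d=2$, and $M$ is a large constant if $d=1$. Then~\eqref{eq:U} and~\eqref{eq:height} give
\begin{equation}\label{eq:ode}
D\le B-\frac{C_1s}{M}D',\qquad
B=\begin{cases}(\kappa\log R+C)/v,&d=2,\\ CMs^{-3},&d=1,\end{cases}
\end{equation}
where $C_1$ does not depend on $M$. We construct a positive function $H$ satisfying the reverse inequality,
\begin{equation}\label{eq:super}
H\ge B-\frac{C_1s}{M}H' .
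\end{equation}
For $d=1$, the function $H=2B$ works if $M\ge6C_1$. For $d=2$, Lemma~\ref{lem:basic}(b) gives $-B'\le C_2M/s^2$. Then $H=B+2C_1C_2/s$ works if $M\ge2C_1$, since
\[
-\frac{C_1s}{M}H'\le\frac{C_1C_2}{s}+\frac{2C_1^2C_2}{Ms}\le\frac{2C_1C_2}{s}.
\]
Put $p=4/(1/\gamma_1-1/\gamma)$. By enlarging $M$ when $d=1$, and decreasing $\eps_0$, we may assume that $M\ge C_1\max\{6,p\}$ on the whole interval.

Let $g=D-H$. Subtracting~\eqref{eq:super} from~\eqref{eq:ode} shows that $g'\le-pg/s$ wherever $g>0$. Suppose $g(\eps)>1$. Then $g$ remains positive as $s$ decreases to $\eps_1$, and integration gives
\[
D(\eps_1)\ge g(\eps_1)\ge(\eps/\eps_1)^p\ge n^{p(1/\gamma_1-1/\gamma)}=n^4 .
\]
For small $\eps_0$ this contradicts~\eqref{eq:crude}. Hence $D(\eps)\le H(\eps)+1$. For $d=1$ this is the upper bound in (ii). For $d=2$ it says
\[
vD\le\kappa\log R(\eps)+C=\kappa\log\frac1\eps+\frac\kappa2\log\log\frac1\eps+C,
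\]
which is the upper bound in (i).

\medskip\noindent\emph{Step 5: individual block-faces.}
Take expectations in~\eqref{eq:flow}. By Step 3, the full state contributes an error $O(\beta n^4)$. This is bounded, since $\beta\le\exp(-cn^{1-2/\gamma})$. If $\bar P$ is the transition matrix of the type chain, the row vector $r=(r_i)$ therefore satisfies $r-r\bar P=O(1)$. As $\bar P$ is irreducible, $\mathrm{Id}-\bar P$ is invertible on row vectors of sum zero. Applying this to $r-\Lambda D\,\nu$ proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\begin{proof}
We first show that $T$ steps of the search visit at most $CT/\log T$ distinct block-faces on average. For simple random walk this is classical~\cite{DE}. It suffices to treat the infinite network, since wrapping can only reduce the count.

Start the search $(X_t)$ at $y$, and let $U$ be the expected number of times $t<T$ with $|w(X_t,y)|\le R_0$. Take $R=T^{2/5}$ in Lemma~\ref{lem:kernel}, which concerns only $P$. Summing~\eqref{eq:sign} along the search and using $h\ge0$ gives
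\[
\E K^+(X_T,y)-K^+(y,y)\ge-CU-C .
\]
We have $|K^+|\le C\log R$, and $\PP(|w(X_T,y)|\le2R)\to0$ by the martingale central limit theorem. So the left side is $-(1+o(1))\log R$, and $U\ge c\log T$. By irreducibility, each visit counted by $U$ is followed by a visit to $y$ within a bounded number of steps with probability at least $c$. Hence $\sum_{t<2T}P^t(y,y)\ge c\log T$ for every $y$ and all large $T$. By the strong Markov property, each block-face reached before step $T$ receives on average at least $c\log T$ of the first $3T$ visits. This proves the bound on the number of distinct block-faces.

Now consider the network with travel times. Give each driver in advance a route and one potential parking time for each type. The driver's stay is at most $\theta$ times the cover time of the route, plus the largest of these parking times. So the network is dominated by an $M/G/\infty$ queue with finite mean service time. It regenerates whenever that queue empties, and hence has a unique stationary regime.

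Because arrivals are Poisson, a typical driver can be represented by adding one driver, with an independent route, to the stationary network. Until it parks, this driver has no effect on the others. By Little's law, departures from $x$ occur at mean rate at most $k_x\mu_x$. So the probability that $x$ has a vacancy at some moment of a given time interval of length $T\theta$ is at most
\[
v_x+k_x\mu_xT\theta\le Cv .
\]

Cut the route into stretches of $T$ steps. By independence and a union bound, the probability of parking during a given stretch is at most $p=CvT/\log T$, where we take $C\ge1$. Since $vT\le1$, we have $p\le1/4$ when $T_0$ is large. Let $j=\lfloor1/(2p)\rfloor\ge1/(4p)$. The driver does not give up during the first $j$ stretches, because $jT\le(\log T)/(2v)<v^{-2}\le n$. With probability at least $1/2$, it does not park during them either. Therefore
\[
D\ge\frac{jT}{2}\ge\frac{\log T}{8Cv}.\qedhere
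\]
\end{proof}

\end{document}
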